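# LIMITS OF THE MEAN DISTANCE TEST ON RANDOM TREES: CONDITIONAL LOWER BOUNDS FOR ALL METRICS

Claude

*Autonomous unpublished manuscript*

Busch et al. compare two samples of trees through the supremum, over all trees, of the difference of the mean distances to the samples. For a weighted Hamming metric they compute this statistic in polynomial time, but it depends only on the frequencies of single nodes. We show how much can be gained by changing the metric. Consider the subtrees of a full $m$-ary tree with depth $L$ and $N$ nodes, with $m$ fixed. Assume $\mathrm{NP}\not\subset\mathrm{P/poly}$, and take any metric for which the statistic can be approximated within a constant factor in polynomial time. Then, for all $\gamma>0$ and $b$, and for infinitely many $L$, there are three leaves and two laws with the following property. The number of these leaves in the tree is even with probability at least $1-\gamma$ under one law and odd with probability at least $1-\gamma$ under the other, yet the power of the permutation test exceeds its level by at most $\gamma$ at every sample size between $N^{16}$ and $N^b$. An example shows that probability $1-\gamma$ cannot be replaced by probability one. We also consider dependence among nodes with a common ancestor at most $r$ generations back. A suitable metric detects it with polynomial time and sample size if $r-\log_m L$ is bounded above. Under the nonuniform exponential time hypothesis, no metric does so if $r-\log_m L\to\infty$.

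**1. Introduction.** A family of protein domains can be summarized by a population of trees, with one estimated context tree for each sequence. Comparing two families then calls for a two-sample test on trees. Busch et al. (2009) use the test of Balding et al. (2009), known as the BFFS test. Given a metric $d$ on a space $\mathcal T$ of trees, its statistic is

$$W(\mathbf t,\mathbf t')=\max_{t\in\mathcal T}|\bar d(t,\mathbf t)-\bar d(t,\mathbf t')|, \tag{1}$$

where $\bar d(t,\mathbf t)$ is the average distance from $t$ to the trees of the sample $\mathbf t$. The test is calibrated by permutations.

Busch et al. let $d$ be a weighted count of the nodes lying in exactly one of the two trees. They prove that (1) can be computed by maximal flows, in time polynomial in the number $N$ of potential nodes. They also prove that two laws have the same mean distances exactly when they have the same node marginals. This suffices for Markov laws with a given dependence structure. A difference lying only in the dependence between nodes leaves the mean distances unchanged.

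The natural remedy is another metric, and there is a great deal of freedom: every symmetric array with zero diagonal and other entries in $[1/2,1]$ is a metric. We prove limits that hold for all metrics at once.

- Unless $\mathrm{NP}\subset\mathrm{P/poly}$, a test whose statistic can be efficiently approximated within a constant factor misses an almost complete reversal of the parity of three leaves. A test whose statistic can be efficiently computed also misses a change of six percentage points in the probability that two leaves agree. These failures occur at infinitely many depths, for sample sizes from $N^{16}$ up to any prescribed power of $N$ (Proposition 4.1).
- An efficiently computable test can detect every complete reversal of such a parity, so the first result is sharp (Proposition 4.2).
- At depth $L$ and fixed branching number $m$, the test can be extended at polynomial cost to dependence within $\log_m L+O(1)$ generations. Under the nonuniform exponential time hypothesis, the $O(1)$ cannot be replaced by a term tending to infinity (Proposition 4.3).

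The alternatives in the first item are statistically easy: comparing the parities of all triples directly detects them with $O(\log N)$ trees. The obstruction comes from the symmetry of $d$. In (1), trees serve both as observations and as indices of test functions. If the test detects a feature, then that feature is close to a combination of test functions with moderate coefficients. By symmetry, this combination can be given back to the test as data. An algorithm for (1) must therefore maximize combinations of the features that the test detects. The main difficulty is that the approximation error can be almost as large as the feature. We deal with it by a random embedding and an entropy argument.

Whether mean distances determine a law has been studied in general spaces. For metrics of negative type, the answer is yes exactly when the type is strong [Lyons (2013), Remark 3.4]. Zhu and Shao (2021) show that, in high dimension, several tests based on interpoint distances detect only marginal differences. Wang, Boedihardjo and Xie (2025) prove NP-hardness for another statistic defined by a supremum, the kernel max-sliced Wasserstein distance. These two negative results concern particular distances, and we know of no earlier one for (1) that covers all metrics. The closest precedent in form is the nonuniform hardness theorem of Papadimitriou, Schapira and Singer (2008), which covers all truthful mechanisms for an optimization problem. Other borrowed tools are credited where they are used.

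Section 2 defines the test and relates its power to mean distances. Section 3 turns a sensitive test into an optimization procedure. Section 4 contains the lower bounds and the matching constructions, Section 5 two extensions, and Section 6 final remarks. The proofs are in the Appendix.

**2. Tree distances and the two-sample test.** Fix an alphabet $A$ with $m\ge2$ letters. For $L\ge1$ let $V=\bigcup_{j=0}^LA^j$ and $N=|V|$. The node $v$ is the father of $av$, $a\in A$. Let $\mathcal T$ be the family of subsets of $V$ closed under taking fathers, so that $|\mathcal T|\le2^N$. We call the elements of $A^L$ *leaves*. There are more than $N/2$ leaves, and every set of leaves equals $t\cap A^L$ for some $t\in\mathcal T$.

A *distance* $d$ is a choice, for each $L$, of a metric on $\mathcal T$. We scale it to have diameter one, which does not change the test. Write $\|\cdot\|$ for the supremum norm on $\mathbb R^{\mathcal T}$. For a signed measure $\nu$ and laws $\pi,\pi'$ put

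$$\nu d(t)=\sum_{s\in\mathcal T}\nu(s)d(s,t),\qquad W(\pi,\pi')=\|\pi d-\pi'd\|.$$

Then (1) is the value of $W$ at the two empirical measures. We observe two independent i.i.d. samples, each of size $n$. The $p$-value is the fraction of splits of the pooled observations into two halves whose statistic is at least the observed one. We fix a level $\alpha\in(0,1/2)$ and reject when the $p$-value is at most $\alpha$.

We call $d$ *tractable* if Boolean circuits of size polynomial in $N$ and $n$ compute from the samples a number $\widehat W$ with $|\widehat W-W|\le1/n$. We call $d$ *approximable* if, for a constant $C_0\ge1$, they achieve

$$W-1/n\le\widehat W\le C_0W+1/n. \tag{2}$$

Polynomial time algorithms give such circuits, even if they are randomized [Adleman (1978)]. In particular, the distance of Busch et al. is tractable.

*Power and mean distances.* A small value of $W(\pi,\pi')$ does not by itself bound the power, since the permutation test adapts to the scale of the data. A small contamination fixes that scale. Choose trees $o,o'$ with $d(o,o')=1$, and let $\pi_0$ be uniform on $\{o,o'\}$.

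PROPOSITION 2.1. *For $\gamma\in(0,1)$ there is $C=C(\alpha,\gamma)$ such that the following holds for all $L$, $d$, $\pi$ and $\pi'$. Put $w=W(\pi,\pi')$.*

(a) *If $nw^2\ge CN$, the test on samples from $\pi$ and $\pi'$ rejects with probability at least $1-\gamma$.*

(b) *If $n\ge CN^{15}$ and $nw^2\le1/(CN^4)$, the test on samples from $(1-\gamma)\pi+\gamma\pi_0$ and $(1-\gamma)\pi'+\gamma\pi_0$ rejects with probability at most $\alpha+\gamma$.*

The proof is in Appendix A.1. For a set $e$ of leaves let $\chi_e(t)=(-1)^{|e\cap t|}$. The *contrast* of $\pi$ and $\pi'$ on $e$ is $|\pi(\chi_e=1)-\pi'(\chi_e=1)|$. Let $\kappa(e,\epsilon)$ be the minimum of $W(\pi,\pi')$ over all pairs with contrast at least $\epsilon$ on $e$.

We say that the test *misses contrast $\epsilon$ on $j$ leaves* if, for all $\gamma>0$ and $b>16$, the following happens for infinitely many $L$. There are two laws with contrast at least $\epsilon$ on some set of $j$ leaves, under which the test rejects with probability at most $\alpha+\gamma$ for every $n\in[N^{16},N^b]$.

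**3. From sensitivity to optimization.** The next result uses no complexity assumption. It is proved in Appendix A.2.

PROPOSITION 3.1. *Let $\epsilon,\kappa,\zeta\in(0,1]$. Let $E$ be a family of at most $N^3$ nonempty sets of leaves with $\kappa(e,\epsilon)\ge\kappa$ for all $e\in E$, and put $\lambda=\lceil3/\kappa\rceil$. There are functions $F_e$ with $\|F_e-\chi_e\|\le\epsilon$, a family $E_0\subset E$ with $|E_0|\le2$, and numbers $\beta_{ef}\in[-1,1]$ with the following property. Define*

$$G_e=F_e-\sum_{f\in E_0}\beta_{ef}F_f,\qquad \Omega(a)=\Big\|\sum_{e\in E}a_eG_e\Big\|.$$

*A circuit of size polynomial in $N$, $\lambda$, $1/\zeta$ and the input length maps each rational vector $a$ with $\sum_e|a_e|\le1$ to two samples, of a fixed size $n\ge\lambda/\zeta$, such that*

$$|\lambda W(\mathbf t,\mathbf t')-\Omega(a)|\le\zeta.$$

Thus, when $\kappa$ is inverse polynomial, an algorithm for $W$ maximizes combinations of approximate parities. The circuit contains polynomially many trees that depend on $d$. We only prove that these trees exist, which is why the assumptions below are nonuniform.

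**4. How far the test can be extended.**

PROPOSITION 4.1. *Assume $\mathrm{NP}\not\subset\mathrm{P/poly}$.*

(a) *For every approximable distance and every $\epsilon<1$, the test misses contrast $\epsilon$ on three leaves.*

(b) *For every tractable distance and every $\epsilon<1/16$, the test misses contrast $\epsilon$ on two leaves.*

The proof is in Appendix A.3. For (a), we encode a system of parity equations in $a$. Bounding the errors $F_e-\chi_e$ one at a time fails once $\epsilon\ge1/2$, because they could make an unsatisfiable system look satisfiable. We therefore spread each variable over many randomly chosen leaves. The errors are fixed before this choice is made. The maximizing tree may depend on the choice, but it carries only a bounded amount of information per leaf. This turns out to be too little to align the errors with the equations.

The restriction $\epsilon<1$ is necessary.

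PROPOSITION 4.2. *There is a tractable distance such that $\kappa(e,1)\ge1/(7N^3)$ for all large $L$ and all sets $e$ of three leaves. Its test detects contrast one on three leaves with $O(N^7)$ trees.*

*Dependence among relatives.* Let $r=r(L)$ be integers with $1\le r\le L$. The *window* $B_r(v)$ consists of $v$ and its descendants at most $r$ generations below it. An event has *range $r$* if it is determined by $t\cap B_r(v)$ for some $v$.

We say that the test is *efficient at range $r$* if there is a constant $b$ with the following property, for all $L$ and all $\epsilon\in(0,1]$. Whenever the probabilities of an event of range $r$ differ by at least $\epsilon$ under the two laws, the test rejects with probability at least $2/3$ for every $n\ge b(N/\epsilon)^b$. Define

$$d_r(s,t)=\frac1{N+1}\Big(\mathbf 1\{s\ne t\}+\sum_{v\in V}\mathbf 1\{s\cap B_r(v)\ne t\cap B_r(v)\}\Big).$$

The *nonuniform exponential time hypothesis* states that 3-SAT on $k$ variables has no circuits of size $2^{o(k)}$.

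PROPOSITION 4.3. (a) *If $r-\log_mL$ is bounded above, then $d_r$ is tractable, its mean distances determine every law on $\mathcal T$, and its test is efficient at range $r$.*

(b) *Assume the nonuniform exponential time hypothesis. If $r-\log_mL\to\infty$, then no tractable distance gives a test that is efficient at range $r$.*

Both propositions are proved in Appendix A.4. Part (a) shows that tractability is compatible with consistency against all alternatives. A general lower bound must therefore involve the sample size.

**5. Generalizations.**

*Deciding without computing the statistic.* One might hope to find the outcome of the test without evaluating (1). This does not avoid Proposition 4.1(a), as we prove in Appendix A.5.

PROPOSITION 5.1. *Suppose that circuits of size polynomial in $N$ and $n$ distinguish samples with $p$-value at most $\alpha/2$ from samples with $p$-value at least $2\alpha$. Then $d$ is approximable.*

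*Other sample spaces.* The proof of Proposition 4.1 uses only that $\mathcal T\subset\{0,1\}^N$ and that at least half of the coordinates can be assigned freely. The proposition therefore holds for binary strings of length $N$, and for labeled graphs with edges in place of leaves. The triangle inequality is not used either.

**6. Final remarks.** The test of Busch et al. can be improved. It can be made universally consistent and sensitive to dependence among close relatives while its computation stays polynomial. Under the stated assumptions, no metric makes it both tractable and efficient for dependence among arbitrary leaves.

Our lower bounds concern the worst case. The missed laws depend on the metric and need not be Markov or resemble protein data. We have not tried to lower the exponent 16, and we make no claim for smaller samples. The bounds do not cover statistics that maximize or average only over the observed trees. It remains open whether Proposition 4.1(b) holds for all $\epsilon<1$.

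## APPENDIX

### A.1. Power of the permutation test.

The following lemma follows the method of Chernozhukov, Chetverikov and Kato (2017). We use Nazarov's inequality (their Lemma A.1): for a centered Gaussian vector in $\mathbb R^p$, $p\ge2$, with all variances at least $s^2$, the largest coordinate lies in a given interval of length $h$ with probability $O(h\sqrt{\log p}/s)$.

LEMMA A.1. *Let $Z$ be a centered Gaussian vector indexed by $\mathcal T$, with covariance $\Sigma$ and with some coordinate of variance at least $\gamma/4$. Put $\Psi(z)=\mathbb P(\|Z\|\ge z)$. For $\xi\in(0,1)$ there is $C_1=C_1(\gamma,\xi)$ with the following property. Let $S=n^{-1/2}\sum_{i=1}^nX_i$, where the $X_i$ are independent and $\|X_i\|\le1$. If*

$$n\ge C_1N^{15},\qquad\|\mathbb ES\|\le\frac1{C_1N^2},\qquad\max_{s,t}|\mathrm{Cov}(S)_{st}-\Sigma_{st}|\le\frac1{C_1N^4},$$

*then $|\mathbb P(\|S\|\ge z)-\Psi(z)|\le\xi$ for all $z$.*

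PROOF. Constants may depend on $\gamma$ and $\xi$. We first show that, for $h=c/N$ with $c$ small,

$$\Psi(z-h)-\Psi(z+h)\le\xi/2\qquad\text{for all }z. \tag{A.1}$$

Let $z_0=\xi\sqrt\gamma/8$. The coordinate of large variance gives $\mathbb P(\|Z\|\le2z_0)\le\xi/2$, which covers the case $z-h<z_0$. Suppose $z-h\ge z_0$. For a small $c_1$, a union bound shows that all coordinates with standard deviation below $c_1/\sqrt N$ are less than $z_0$ in absolute value, except with probability $\xi/4$. Nazarov's inequality, applied to the other coordinates and their negatives, bounds the remaining probability by $O(hN)$. This proves (A.1).

Put $\theta=2(N+1)/h$ and $\Phi(x)=\theta^{-1}\log\sum_t(e^{\theta x_t}+e^{-\theta x_t})$, so that $0\le\Phi(x)-\|x\|\le h/2$. Fix a smooth nondecreasing $g$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Then $\psi_z(x)=g(2(\Phi(x)-z)/h)$ satisfies

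$$\mathbf 1\{\|x\|\ge z\}\le\psi_z(x)\le\mathbf 1\{\|x\|\ge z-h\}.$$

For $j\le3$, the absolute values of its partial derivatives of order $j$ sum to $O(\theta^j)=O(N^{2j})$.

We pass from $S$ to $Z$ in three steps. Centering $S$ changes $\mathbb E\psi_z$ by $O(N^2\|\mathbb ES\|)$. Next, replace the centered summands one at a time by Gaussian vectors with the same covariances. The norms of these vectors have third moments $O(N^{3/2})$, so by Taylor's formula the total change is $O(N^{15/2}n^{-1/2})$. Finally, Gaussian interpolation between the two covariances changes $\mathbb E\psi_z$ by $O(N^4\max_{s,t}|\mathrm{Cov}(S)_{st}-\Sigma_{st}|)$.

For large $C_1$ these changes total at most $\xi/2$. Hence $\Psi(z+h)-\xi/2\le\mathbb P(\|S\|\ge z)\le\Psi(z-h)+\xi/2$, and (A.1) finishes the proof. □

PROOF OF PROPOSITION 2.1. A uniform split can be generated by choosing a uniform perfect matching of the $2n$ observations and then separating each matched pair $(U_i,U_i')$ by a fair coin. The permuted statistic, multiplied by $\sqrt n$, is $\|S^*\|$, where

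$$S^*=n^{-1/2}\sum_{i=1}^n\pm\big(d(U_i,\cdot)-d(U_i',\cdot)\big). \tag{A.2}$$

(a) Apply Hoeffding's inequality at a tree attaining $w$. The observed statistic is at least $w/2$, except with probability $e^{-nw^2/8}$. In that case (A.2), Hoeffding's inequality and a union bound give a $p$-value at most $2^{N+1}e^{-nw^2/8}$. Both bounds are small enough when $C$ is large.

(b) Let $T_i,T_i'$ be the contaminated observations. Put $X_i=d(T_i,\cdot)-d(T_i',\cdot)$, $\Sigma=\mathrm{Cov}(X_1)$ and $\xi=\gamma/4$. The variable $d(T_1,o)$ takes each of the values $0$ and $1$ with probability at least $\gamma/2$, so $\Sigma_{oo}\ge\gamma/4$. Also $\|\mathbb ES\|\le w\sqrt n$. For large $C$, Lemma A.1 therefore applies to $S$, and $\|S\|$ is $\sqrt n$ times the observed statistic.

Given the data and the matching, $S^*$ is centered. Let $\widehat\Sigma$ be its conditional covariance. Given only the matching, $\widehat\Sigma$ is an average of $n$ independent matrices with entries in $[-1,1]$. Each observation contributes its covariance once, so the mean of $\widehat\Sigma$ differs from $\Sigma$ by at most $w^2$ in each entry. By Hoeffding's inequality and a union bound over at most $4^N$ entries, $\widehat\Sigma$ meets the condition of Lemma A.1 except with probability $\xi^2$, if $C$ is large.

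By Markov's inequality, outside a set of data of probability $\xi$, the condition holds for a fraction at least $1-\xi$ of the matchings. For such data the $p$-value is at least $\Psi(\|S\|)-2\xi$. Rejection then requires $\|S\|\ge z^*$, where $z^*$ is the least $z\ge0$ with $\Psi(z)\le\alpha+2\xi$; it exists because $\Psi$ is continuous. This event has probability at most $\alpha+3\xi$. The test thus rejects with probability at most $\alpha+4\xi$. □

### A.2. Turning test functions into samples.

The first and last steps below are the familiar combination of minimax and sampling; see, for instance, Goldmann, Håstad and Razborov (1992). The middle step is the maximal volume argument of Auerbach's lemma.

PROOF OF PROPOSITION 3.1. Fix $e\in E$. For all $\pi,\pi'$,

$$(\pi-\pi')(\chi_e)-(2/\kappa)W(\pi,\pi')\le2\epsilon,$$

since either the contrast is below $\epsilon$ or $W(\pi,\pi')\ge\kappa$. By the symmetry of $d$, $(2/\kappa)W(\pi,\pi')$ is the maximum of $(\pi-\pi')(\sigma d)$ over signed measures with $\|\sigma\|_1\le2/\kappa$. The minimax theorem gives one such measure $\sigma_e$ with $(\pi-\pi')(\chi_e-\sigma_ed)\le2\epsilon$ for all $\pi,\pi'$. So $\chi_e-\sigma_ed$ has oscillation at most $2\epsilon$. For a suitable constant $c_e$, the function $F_e=c_e+\sigma_ed$ satisfies $\|F_e-\chi_e\|\le\epsilon$.

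A difference of two samples has neither a constant term nor a net mass, so we remove both. Among the vectors $x_e=(c_e,\sigma_e(\mathcal T))\in\mathbb R^2$, choose a basis $(x_f)_{f\in E_0}$ of their span with maximal volume. By Cramer's rule, $x_e=\sum_f\beta_{ef}x_f$ with $|\beta_{ef}|\le1$. The measure $\sigma_e-\sum_f\beta_{ef}\sigma_f$ has mass zero and $\ell^1$ norm at most $2\lambda$. It therefore equals $\lambda(\pi_e-\pi_e')$ for two laws, and

$$G_e=\lambda(\pi_ed-\pi_e'd),\qquad\|G_e\|\le6.$$

By Hoeffding's inequality and a union bound, there are samples $\mathbf s_e,\mathbf s_e'$ of size $n_1=O(N\lambda^2/\zeta^2)$ such that $D_e=\bar d(\cdot,\mathbf s_e)-\bar d(\cdot,\mathbf s_e')$ satisfies $\|\lambda D_e-G_e\|\le\zeta/2$. We store these samples in the circuit.

Put $Q=\lceil(12|E|+\lambda)/\zeta\rceil$, and round $Qa_e$ toward zero to get an integer $j_e$. Place $|j_e|$ copies of $\mathbf s_e$ in $\mathbf t$ and $|j_e|$ copies of $\mathbf s_e'$ in $\mathbf t'$, exchanging the roles if $j_e<0$. Pad both samples with the empty tree to size $n=Qn_1$. Then $W(\mathbf t,\mathbf t')=\|\sum_ej_eD_e\|/Q$, and $|\lambda W-\Omega(a)|\le\zeta/2+6|E|/Q\le\zeta$. □

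### A.3. The lower bounds.

Consider a system of $R$ equations $y_iy_jy_l=c$, with $c=\pm1$, each involving three distinct variables with values $\pm1$. There are $k\le3R$ variables. Let $\mathrm{val}$ be the maximum over $y$ of the fraction of satisfied equations minus the fraction of violated ones. Håstad (2001) proved that, for every $\delta\in(0,1/2)$, it is NP-hard to distinguish $\mathrm{val}\ge1-\delta$ from $\mathrm{val}\le\delta$.

Choose a uniform equation and a uniform ordering $(I_1,I_2,I_3)$ of its variables. Let $\mu$ be the law of $I_1$, and put $\Gamma_{ijl}=\mathbb E[c\,\mathbf 1\{(I_1,I_2,I_3)=(i,j,l)\}]$. The array $\Gamma$ is symmetric, and

$$\mu(i)\ge1/(3R),\qquad\sum_{j,l}|\Gamma_{ijl}|\le\mu(i). \tag{A.3}$$

View $\Gamma$ as a trilinear form. The polynomial $P(y)=\Gamma(y,y,y)$ is odd and multilinear, so $|P|\le\mathrm{val}$ on $[-1,1]^k$. The polarization identity

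$$48\,\Gamma(f,g,h)=\sum_{s\in\{\pm1\}^3}s_1s_2s_3\,P(s_1f+s_2g+s_3h)$$

gives the standard decoupling bound

$$|\Gamma(f,g,h)|\le\tfrac92\,\mathrm{val}\qquad\text{for }f,g,h\in[-1,1]^k. \tag{A.4}$$

*The random embedding.* Take the least $L$ with $M:=\lfloor m^L/3\rfloor\ge R^{10}$. Then $N$ is polynomial in $R$, and $N\le7M$ for $R\ge2$. Fix disjoint sets $V_1,V_2,V_3$ of $M$ leaves each, and let $E=V_1\times V_2\times V_3$. Give each of these $3M$ leaves an independent label $\omega_u=(\ell_u,z_u)$, where $\ell_u$ has law $\mu$ and $z_u$ is an independent fair sign. For $e=(u,v,w)$ put

$$K_e=\frac{z_uz_vz_w\,\Gamma_{\ell_u\ell_v\ell_w}}{\mu(\ell_u)\mu(\ell_v)\mu(\ell_w)},\qquad\text{so that }|K_e|\le(3R)^3.$$

Let $\delta\le1/3$. Let $\mathcal B$ be the event that, in each $V_j$, every variable $i$ labels between $(1-\delta)M\mu(i)$ and $(1+\delta)M\mu(i)$ leaves. Chernoff's bound gives $R^3\,\mathbb P(\mathcal B^c)\to0$ as $R\to\infty$. On $\mathcal B$, (A.3) gives for every labeled leaf $u$

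$$M^{-2}\sum_{e\ni u}|K_e|\le(1+\delta)^2\le2. \tag{A.5}$$

LEMMA A.2. *Given $\tau>0$, the following holds for every sufficiently small $\delta$ and all $R\ge R_0(\tau,\delta)$. If $\mathrm{val}\le\delta$, then for any functions $g_e:\mathcal T\to[-1,1]$ that do not depend on the labels,*

$$\mathbb E\Big\|M^{-3}\sum_{e\in E}K_eg_e\Big\|\le\tau.$$

PROOF. Let $X$ record a tree attaining the norm and the sign of the sum at that tree. Its entropy, in nats, is at most $N+1$.

*Step 1: making the labels almost independent.* We use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Let $(u,v,w),e_1,e_2,\dots$ be independent uniform elements of $E$. For fixed $e_1,\dots,e_j$, let $Y_j$ consist of $X$ and the labels on these $j$ triples. Let $h_j$ be the average of $H(\omega_v\mid Y_j)+H(\omega_w\mid Y_j)$ over all the triples. Then $0\le h_j\le2\log(6R)$.

The triple $e_{j+1}$ reveals the labels of a fresh uniform leaf of $V_1$ and of a fresh uniform leaf of $V_2$. So $h_j-h_{j+1}$ is at least the average of

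$$I(\omega_u;\omega_v\mid Y_j)+I(\omega_u,\omega_v;\omega_w\mid Y_j). \tag{A.6}$$

We can therefore fix $j<R^8$ and $e_1,\dots,e_j$ for which the average of (A.6) over $(u,v,w)$ is at most $2R^{-8}\log(6R)$. Write $Y=Y_j$. The quantity (A.6) is the expected relative entropy, given $Y$, of the joint law of the three labels with respect to the product of its marginals. For large $R$,

$$H(Y)\le N+1+3R^8\log(6R)\le8M.$$

The norm to be bounded has the form $M^{-3}\sum_eK_e\tilde g_e(Y)$, with $|\tilde g_e|\le1$.

*Step 2: removing the leaves about which $Y$ says much.* Put $\rho_u(x)=\mathbb P(\omega_u=x\mid Y)/\mathbb P(\omega_u=x)$. Fix $\Theta>1$, and call $u$ *heavy* if $\rho_u(\omega_u)>\Theta$. Since the labels are independent,

$$\sum_u\mathbb E\log\rho_u(\omega_u)=\sum_uI(\omega_u;Y)\le H(Y)\le8M.$$

The negative part of $\log\rho_u(\omega_u)$ has mean at most $\max_{0<x\le1}x\log(1/x)<1$. So the expected number of heavy leaves is at most $11M/\log\Theta$. By (A.5), the triples containing a heavy leaf contribute at most $22/\log\Theta+(3R)^3\mathbb P(\mathcal B^c)$ to the expectation.

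*Step 3: the other triples.* Let $K_e'$ equal $K_e$ if $e$ has no heavy leaf, and $0$ otherwise. The remaining contribution is at most

$$M^{-3}\sum_e\mathbb E\big|\mathbb E[K_e'\mid Y]\big|.$$

Given $Y$, the mean of $K_e'$ under the product of the three conditional marginals is $\Gamma(f_u,f_v,f_w)$, where

$$f_u(i)=\tfrac12\sum_{z=\pm1}z\,\rho_u(i,z)\,\mathbf 1\{\rho_u(i,z)\le\Theta\}.$$

Since $|f_u|\le\Theta$, (A.4) bounds this mean by $\frac92\Theta^3\delta$ in absolute value. By Step 1 and the inequalities of Pinsker and Jensen, replacing the joint law by the product costs on average at most $2(3R)^3R^{-4}\sqrt{\log(6R)}$.

The expectation is thus at most $22/\log\Theta+\frac92\Theta^3\delta+o(1)$ as $R\to\infty$. Choose $\Theta$ large, then $\delta$ small, then $R$ large. □

PROOF OF PROPOSITION 4.1. We claim that, for each $\epsilon$ in the stated range and each $b$, there are infinitely many $L$ at which some triple (in (b), some pair) has $\kappa(e,\epsilon)<N^{-b}$. The proposition follows by applying the claim with a slightly larger $\epsilon$, and then applying Proposition 2.1(b) with $\gamma$ small. Indeed, contamination multiplies the contrast by $1-\gamma$.

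Suppose that the claim fails for some $\epsilon$ and $b$. Then Proposition 3.1 applies with $\kappa=N^{-b}$ for all large $L$. We use it to solve Håstad's problem with circuits of polynomial size.

(a) Let $C_0$ be as in (2). Put $\tau=\zeta=(1-\epsilon)/(200C_0)$, and take $\delta\le(1-\epsilon)/24$ small enough for Lemma A.2. Given a system with $R$ large, draw the labels. If $\mathcal B$ fails, answer arbitrarily. Otherwise put $a_e=K_e/(2M^3)$, so that $\sum_e|a_e|\le1$ by (A.5). The objects $F_e$, $G_e$ and $\beta_{ef}$ do not depend on the labels.

If $\mathrm{val}\le\delta$, apply Lemma A.2 to $G_e/6$. By Markov's inequality, $\Omega(a)\le30\tau$ with probability at least $0.9-o(1)$.

If $\mathrm{val}\ge1-\delta$, let $y$ attain it. Take a tree $t^*$ that contains a labeled leaf $u$ exactly when $z_uy_{\ell_u}=-1$. On $\mathcal B$,

$$M^{-3}\sum_eK_e\chi_e(t^*)\ge P(y)-\big((1+\delta)^3-1\big)\ge1-8\delta.$$

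By (A.5), replacing $\chi_e$ by $F_e$ costs at most $\epsilon(1+\delta)^2\le\epsilon+3\delta$. The random signs make the $K_e$ orthogonal, so for $f\in E_0$,

$$\mathbb E\Big(M^{-3}\sum_eK_e\beta_{ef}\Big)^2\le(3R)^6M^{-3}\to0.$$

Hence, with probability tending to one, replacing $F_e$ by $G_e$ costs at most $\delta$. Then $\Omega(a)\ge(1-\epsilon-12\delta)/2\ge(1-\epsilon)/4$.

By Proposition 3.1 and (2), we can compute a number between $\Omega(a)-2\zeta$ and $C_0\Omega(a)+(C_0+1)\zeta$. With probability at least $0.8$, it is at most $0.16(1-\epsilon)$ in the first case and at least $0.24(1-\epsilon)$ in the second. The labels can be drawn from fair bits with negligible error. Repeating the procedure and fixing the random bits gives $\mathrm{NP}\subset\mathrm{P/poly}$.

(b) Let $E$ be any family of pairs to which Proposition 3.1 applies. Suppose $a$ is supported on pairs avoiding the at most four leaves used by $E_0$, and put

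$$s(a)=\sum_{f\in E_0}\Big|\sum_ea_e\beta_{ef}\Big|\le2.$$

The signs $\chi_f$, $f\in E_0$, can be chosen freely without changing the other leaves. Replacing each $F$ by the corresponding $\chi$ therefore gives

$$\Big|\,\Omega(a)-s(a)-\big\|\textstyle\sum_ea_e\chi_e\big\|\,\Big|\le\epsilon\,(1+s(a)). \tag{A.7}$$

Take for $E$ all pairs of leaves. We use the gadget of Trevisan et al. (2000) and Håstad (2001). Add a common variable $y_0$, and attach to the equation $y_iy_jy_l=c$ the vector $x=(-cy_0,y_i,y_j,y_l)$. Let $\mathsf H$ be the Sylvester–Hadamard matrix of order four. Then $\|\mathsf Hx\|_1$ is $8$ if the entries of $x$ have product $-1$, and $4$ otherwise.

Give each equation a vector $x'$ of four new sign variables, and average $\langle x',\mathsf Hx\rangle/16$ over the equations. This is a bilinear form whose coefficients have absolute sum one. A global sign change allows us to take $y_0=1$, so its maximum is $(3+\mathrm{val})/8$. Its minimum is the negative of this.

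Fix an integer $J$. With $N$ polynomial in $R$, place $J$ copies of the form on disjoint sets of leaves avoiding those of $E_0$. Let $a$ be the coefficient vector of their sum with weights $\pm1/J$. For every choice of these signs, $\|\sum_ea_e\chi_e\|=(3+\mathrm{val})/8$. For random signs, $\mathbb Es(a)\le2/\sqrt J$. By (A.7), the minimum of $\Omega(a)$ over the $2^J$ choices lies in

$$\Big[\frac{3+\mathrm{val}}8-\epsilon,\ \frac{3+\mathrm{val}}8+\epsilon+\frac4{\sqrt J}\Big].$$

Tractability lets us compute this minimum within $2\zeta$. Since $\epsilon<1/16$, we can choose constants with $(1-2\delta)/8>2\epsilon+4/\sqrt J+4\zeta$. This separates the two cases. □

### A.4. The two constructions and the critical range.

PROOF OF PROPOSITION 4.2. For the finitely many small $L$, any metric will do. Let $E$ be the family of all triples of leaves, and put $\eta=1/(80|E|)$. For each $e$ choose a tree $s_e$ whose set of leaves is $e$. Choose also trees $x_e^1,\dots,x_e^4$ with $\chi_e(x_e^1)=1$. For large $L$, these $5|E|$ *special* trees can be taken distinct. Define

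$$d(s_e,x_e^1)=1,\qquad d(s_e,t)=\tfrac34+\eta\chi_e(t)\quad\text{for }t\ne s_e,x_e^1.$$

This is consistent because $\chi_e(s_f)=\chi_f(s_e)$. For $i\ne j$, let $d(x_e^i,x_e^j)$ be $1$ if $|i-j|=2$ and $1/2$ otherwise. All other pairs of distinct trees are at distance $3/4$. The nonzero values lie in $[1/2,1]$, so $d$ is a metric.

We have $\chi_e(t)(d(s_e,t)-3/4)\ge\eta$ for every $t$. This includes $t=s_e$, because $\chi_e(s_e)=-1$. Hence $\kappa(e,1)\ge2\eta\ge1/(7N^3)$, and Proposition 2.1(a) gives the sample size.

To prove tractability, we show that the maximum in (1) is attained at a special or an observed tree. Let $\nu$ be the difference of the empirical measures, and let $e$ attain $\rho=\max_f|\nu(s_f)|$. If $t$ is neither special nor observed, then

$$|\nu d(t)|=\eta\Big|\sum_f\nu(s_f)\chi_f(t)\Big|\le\rho/80.$$

On the other hand, the function $g=\sum_{j=1}^4(-1)^{j+1}d(x_e^j,\cdot)$ vanishes outside the trees $s_f$. It satisfies $g(s_e)\ge1/4-3\eta$, and $|g(s_f)|\le4\eta$ for $f\ne e$. So $|\nu(g)|\ge\rho(1/4-4\eta|E|)=\rho/5$, and $|\nu d(x_e^j)|\ge\rho/20$ for some $j$. □

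PROOF OF PROPOSITION 4.3. (a) A window has at most $2m^r=O(\log N)$ nodes, and hence at most $q=N^{O(1)}$ configurations. Let $\nu=\pi-\pi'$, and let $\nu_v$ be its marginal on $B_r(v)$. Then

$$-(N+1)\,\nu d_r(t)=\nu(t)+\sum_v\nu_v(t\cap B_r(v)). \tag{A.8}$$

Integrating against $\nu$ gives

$$\|\nu\|_2^2+\sum_v\|\nu_v\|_2^2\le2(N+1)W(\pi,\pi').$$

So $W(\pi,\pi')=0$ forces $\pi=\pi'$. If the probabilities of an event of range $r$ differ by at least $\epsilon$, then $\|\nu_v\|_2^2\ge\epsilon^2/q$ for some $v$. Efficiency follows from Proposition 2.1(a).

To compute the statistic, evaluate (A.8) directly at the observed trees. At the other trees $\nu(t)=0$, and we divide them into classes in the manner of Lawler (1972). Write trees as binary strings of length $N$. Each unobserved tree has a shortest prefix that it shares with no observed tree, and there are at most $2nN$ such prefixes.

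It remains to maximize and minimize the sum over $v$ in (A.8) among the trees with a given prefix. The windows form a tree decomposition indexed by $V$: each edge lies in a window, and the windows containing a given node are indexed by a path. Dynamic programming over the at most $q$ configurations of each window solves this problem in polynomial time.

(b) The hypothesis implies that Max-Cut on $k$ vertices has no circuits of size $2^{o(k)}$. This follows from the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the usual linear size reduction through not-all-equal 3-SAT.

Suppose $d$ is tractable and its test is efficient at range $r$. Let $e$ be a pair of leaves in one window. Apply Proposition 2.1(b) with $\gamma=1/8$, and take the least integer $n\ge\max\{CN^{15},b(2N/\epsilon)^b\}$. Laws with contrast at least $\epsilon$ keep contrast at least $\epsilon/2$ after contamination, so the test rejects with probability at least $2/3>\alpha+\gamma$. Hence $\kappa(e,\epsilon)\ge(CN^4n)^{-1/2}$, which is inverse polynomial in $N/\epsilon$.

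Given a graph with $k$ vertices and $h\ge1$ edges, take the least $L$ with $m^{r(L)}\ge2k+4$. Since $m^{r(L-1)}<2k+4$ and $m^{r(L)}/L\to\infty$, we have $L=o(k)$ and $N=2^{o(k)}$. Fix a node $v$ of generation $L-r$. Apply Proposition 3.1 to the pairs of leaves in $B_r(v)$, with $\epsilon=\zeta=1/(20k^2)$.

Choose distinct leaves $u_1,\dots,u_k,u_1',\dots,u_k'$ in this window, avoiding those of $E_0$. Give $\{u_i,u_j'\}$ the coefficient $\Lambda_{ij}/(4h)$, where $\Lambda$ is the Laplacian of the graph. These coefficients have absolute sum one. Since $\Lambda$ is positive semidefinite,

$$\Big\|\sum_ea_e\chi_e\Big\|=\max_{y,y'\in\{\pm1\}^k}\frac{|y^{\mathsf T}\Lambda y'|}{4h}=\max_{y\in\{\pm1\}^k}\frac{y^{\mathsf T}\Lambda y}{4h}=\frac{\text{maximum cut}}h.$$

Store the $\beta_{ef}$ accurately enough to compute $s(a)$ within $\zeta$. By (A.7), a circuit of size $N^{O(1)}=2^{o(k)}$ computes the last ratio within $3\epsilon+3\zeta<1/(2h)$. This determines the maximum cut, a contradiction. □

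### A.5. Recovering the statistic from decisions.

PROOF OF PROPOSITION 5.1. Take samples of size $n$ with statistic $W$, and let $w\in\{1,\frac12,\frac14,\dots\}$. Put $J=(N/w)^2$ and $q=(Jnw)^2$. Repeat each sample $J$ times, and add to each of them $q$ copies of $o$ and $q$ copies of $o'$. Multiply the new statistic by $(Jn+2q)/\sqrt q$. Its observed value is then $W/w$.

Consider its permutation law through (A.2). At most $2Jn$ matched pairs involve a copy of an original observation. Their scaled contribution has expected norm $O(\sqrt{JnN/q})=O(N^{-1/2})$. Pairs of equal added trees contribute nothing. With probability tending to one, there are $q(1+o(1))$ pairs joining an added $o$ to an added $o'$. Each contributes a fair sign times $q^{-1/2}(d(o,\cdot)-d(o',\cdot))$, and $\|d(o,\cdot)-d(o',\cdot)\|=1$.

As $L\to\infty$, the permutation law therefore tends to that of the absolute value of a standard normal variable, uniformly in the samples, $n$ and $w$. So there are constants $0<c_1<1<c_2$, depending on $\alpha$, such that for large $L$ the circuit accepts when $W\le c_1w$ and rejects when $W\ge c_2w$.

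Try $w=1,\frac12,\dots$, ending with the first value at most $1/(c_2n)$. At the first rejection output $2c_2w$, and output $0$ if there is none. This satisfies (2) with $C_0=2c_2/c_1$. The finitely many small $L$ are handled by direct search. □
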